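# A Short Proof that Probabilistic Automata with Small Cover Time Can Be Played Nearly Optimally

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A player who meets the same finite automaton in every round of a repeated game can hope to earn much more than the minimax value. When the automaton is unknown, the question is how long this takes. Gilboa and Samet [8] showed that an optimal cycle of actions can be learned, by a method that may need exponentially many rounds. Fortnow and Whang [6] showed that for some games this cost is unavoidable, because the profitable states may be hidden behind a combination lock. Freund, Kearns, Mansour, Ron, Rubinfeld and Schapire [7, Theorem 5.1] then found that remote states are the only obstacle. If a random walk covers the automaton in polynomial time, then near-optimal play can be learned efficiently in every game, even when each state chooses its action by flipping a coin. Our purpose is to give a short and complete proof of their theorem.

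The only earlier proof we know of is the one sketched in [7], which sets out to build a model of the adversary. It draws on two papers of Ron and Rubinfeld. The first [13] reduces learning the automaton to recognizing previously visited states, and the second [12] supplies a technique for removing an assumption that distinct coin biases are well separated. States are recognized with a homing sequence, as in the work of Rivest and Schapire [11], and the sequence is repaired whenever it proves inadequate. The biases along it are recovered by repeating it and searching for a period, following Dean et al. [4].

Our algorithm builds no model and never decides whether two states are equivalent. To see why it need not, imagine that the adversary had a reset button. A few random walks would then lead from the reset state to every state. For each of these walks we could keep one good continuation of length $t$, and obtain good continuations of length $t+1$ by prepending an action and comparing payoffs. This is value iteration, and its estimation errors simply add up, so biases that are close together cause no trouble.

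The button serves only to let us evaluate a list of action sequences from a common state. We get the same effect by playing a random concatenation of the listed sequences many times, and keeping the trials whose payoffs are strongly correlated. There is no period to find and nothing to repair. Beyond this, the proof needs only two textbook concentration inequalities. The price is a polynomial of very high degree, since all exponents are chosen for ease of checking.

Several of the ingredients have precedents. Reaching all states by random walks comes from [13], and Even-Dar, Kakade and Mansour [5] use random walks as approximate resets. Keeping one plan for each sampled point is the idea of point-based value iteration [9]. Lemma 3.2 is a randomized form of the construction of a homing sequence by appending separating sequences [11], with a random stopping point as in correlation rounding [10]. Grouping samples by pairwise comparisons is standard in learning mixtures [1], and abandoning a strategy that falls behind its estimated payoff appears, for instance, in [2].

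Section 2 fixes the model and records two elementary facts about it. Section 3 states and proves the theorem.

## 2 Models and Definitions

We use the model of [7]. A *game* is a $2\times2$ matrix $G$, where $G_{a,b}$ is the learner's payoff when it plays $a$ and the adversary plays $b$. After rescaling, the entries lie in $[0,1]$.¹ A *probabilistic state automaton* (PSA) is a tuple $M=(Q,q_0,\gamma,\tau)$ with $n=|Q|$ states and starting state $q_0$. In state $q$ it plays 1 with probability $\gamma(q)$, using a fresh coin. The learner simultaneously plays an action $a$, and the state becomes $\tau(q,a)$. The learner can neither see nor reset the state.

We write $PAYOFF^N_M(L)$ for the expected average payoff of a strategy $L$ over the first $N$ rounds, and $OPT^N_M$ for its maximum over all strategies. We call $L$ an *efficient strategy learning algorithm* against a class of PSAs if two conditions hold for every $M$ in the class and every $\epsilon>0$. First, $PAYOFF^N_M(L)\ge OPT^N_M-\epsilon$ for all $N$ exceeding a polynomial in $n$ and $1/\epsilon$. Second, its computation in round $N$ takes time polynomial in $N$, $n$ and $1/\epsilon$. (The definition in [7] also permits a failure probability $\delta$, at a cost polynomial in $\log(1/\delta)$.)

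The *cover time* of $M$ is the least $\ell$ such that, from every state, $\ell$ uniformly random actions visit all states with probability greater than $1/2$. Throughout, $C\ge1$ is an integer upper bound on the cover time. Thus the transition graph is strongly connected and $n\le C+1$.

A *word* is a finite sequence of learner actions. When the word $w$ is played from state $q$, the payoffs in the different rounds are independent. Let $\mu(q,w)\in[0,1]^{|w|}$ be the vector of their expectations, let $R(q,w)$ be the sum of its entries, and let $qw$ be the state reached. Then $R(q,uw)=R(q,u)+R(qu,w)$. Put $V_t(q)=\max_{|w|=t}R(q,w)$.

Our first fact is the familiar optimality of cycles [8]. Give the edge leaving $q$ on action $a$ the weight $R(q,a)$, and let $\rho$ be the largest mean weight of a simple cycle. Then

$$|V_t(q)-\rho t|\le n\qquad\text{for all } q \text{ and } t. \tag{1}$$

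For the upper bound, split a walk into simple cycles and a path of fewer than $n$ edges. For the lower bound, take a shortest path to the best cycle and go around it; fewer than $n$ steps lie outside complete laps. Adaptive play does no better. Each coin is independent of the simultaneous action given the past, so the expected total payoff of any strategy is the expectation of $R(q_0,w)$ over the word $w$ that it plays. Hence $OPT^N_M\le\rho+n/N$.

For the second fact, define a *$k$-scramble* to be a word $x$ of uniformly random actions whose length is uniform in $\{0,\dots,k-1\}$. If $k>C$, then

$$\Pr[px=q]\ge \frac1{2k}\qquad\text{for all } p,q\in Q. \tag{2}$$

Indeed, a random walk of $k-1$ steps from $p$ visits $q$ with probability at least $1/2$, and the scramble then stops at the first visit with probability $1/k$.

We will use two standard inequalities. Let $Z_1,\dots,Z_r$ be random variables revealed in order, with $Z_i\in[0,c_i]$, and let $D_t=\sum_{i\le t}(Z_i-E[Z_i\mid\text{past}])$. The *Hoeffding–Azuma inequality* [3, Appendix A] states that $\Pr[|D_r|>\lambda]\le2\exp(-2\lambda^2/\sum_i c_i^2)$. For independent $Z_i$, *Kolmogorov's inequality* states that $\Pr[\max_t|D_t|\ge\lambda]\le \mathrm{Var}(D_r)/\lambda^2$. All constants in our asymptotic notation are absolute.

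¹ For purposes of computation we treat the entries as rational. Otherwise, stage $k$ of the algorithm uses rational approximations within $1/k$. This changes $\rho$ and each payoff by at most $1/k$, which Lemma 3.5 absorbs.

## 3 Games Against Probabilistic State Automata

We prove the theorem of [7] both in expectation and with high probability. The algorithm is told none of $n$, $C$, $\epsilon$ or $\delta$.

**Theorem 3.1** *For every game $G$ there is a randomized algorithm $L$, running in time $poly(N)$ in round $N$, such that for every PSA $M$ of cover time at most $C$ and all $\epsilon,\delta\in(0,1)$:*

*(a) $PAYOFF^N_M(L)\ge OPT^N_M-\epsilon$ for all $N>poly(C,1/\epsilon)$.*

*(b) With probability at least $1-\delta$, the average payoff actually received in the first $N$ rounds is at least $OPT^N_M-\epsilon$, simultaneously for all $N>poly(C,1/\epsilon,\log(1/\delta))$.*

*In particular, $L$ is an efficient strategy learning algorithm against PSAs with polynomial cover time.*

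**Proof:** The algorithm runs in stages of growing length, each with two phases. The *planning phase* finds a long word that is nearly optimal from some state, and the *payoff phase* exploits that word. Planning requires us to evaluate many words from a common state, so we begin there.

Measure how well a word $w$ separates two states by

$$d_w(p,q)=\|\mu(p,w)-\mu(q,w)\|_2^2 .$$

Note that $d_{hu}(p,q)=d_h(p,q)+d_u(ph,qh)$. The first lemma says that if a long random concatenation of test words has failed to separate two states by much, then one more test will hardly separate them at all.

**Lemma 3.2** *Let $U$ be a finite nonempty set of words, let $K$ be a positive integer, and let $A,\eta>0$. Choose $t$ uniformly from $\{0,\dots,K-1\}$, and let $h$ be the concatenation of $t$ independent uniform samples from $U$. Except with probability at most $n^2|U|(A/\eta+1)/K$, all $p,q\in Q$ and $u\in U$ satisfy*

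$$d_h(p,q)\le A\ \Longrightarrow\ d_u(ph,qh)\le\eta .$$

**Proof:** Fix $p$ and $q$. Draw samples $u_1,\dots,u_K$, and put $h_t=u_1\cdots u_t$. Call an index $t<K$ *bad* if the implication fails for $h_t$ and some $u\in U$. Call it a *jump* if the implication fails for $h_t$ and $u=u_{t+1}$.

The sequence $d_{h_t}(p,q)$ is nonnegative and nondecreasing. At a jump it is at most $A$ and then grows by more than $\eta$, so there are at most $A/\eta+1$ jumps. Given $u_1,\dots,u_t$, a bad index $t$ is a jump with probability at least $1/|U|$. The expected number of bad indices is therefore at most $|U|(A/\eta+1)$. Divide by $K$ and sum over $p$ and $q$. □(Lemma 3.2)

We can now replace the reset button. The procedure **Evaluate** receives an integer $m\ge2$ and a nonempty set $U$ of at most $m$ words, each of length at most $m$. Put $s=m^9$.

1. Draw one word $h$ as in Lemma 3.2, with $K=m^{16}$.
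2. For each $u\in U$, run $m^6$ *trials*. A trial plays a fresh $m$-scramble, then $h$, then $u$. For trial $l$, let $y_l$ be the vector of payoffs received during $h$, and let $z_l$ be the total payoff received during $u$.
3. Among all the trials, find a pair $i\ne j$ maximizing the inner product $y_i\cdot y_j$. *Keep* each trial $l\neq i$ with $y_i\cdot y_l\ge y_i\cdot y_j-2s$.
4. For each $u$, return the average $\hat R(u)$ of $z_l$ over the kept trials for $u$ (or 0 if there are none).

There are at most $m^7$ trials and $|h|\le m^{17}-m$, so Evaluate uses at most $2m^{24}$ rounds and $poly(m)$ time.

**Lemma 3.3** *Let $m>C$, and start Evaluate in any state. With probability $1-O(1/m)$, there is a state $p$ such that $|\hat R(u)-R(p,u)|\le2/m$ for every $u\in U$.*

**Proof:** Let $q_l$ be the state in which trial $l$ begins playing $h$, and write $\mu_l=\mu(q_l,h)$. The procedure chooses its actions without looking at any payoff. Thus, conditioned on all its actions, the states are fixed and the payoffs are independent. We claim that the following three events hold with probability $1-O(1/m)$.

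(i) *The conclusion of Lemma 3.2 holds with $A=8s$ and $\eta=m^{-3}$.* Since $n\le m$, this fails with probability at most $m^3(8m^{12}+1)/m^{16}\le9/m$.

(ii) *For every $q\in Q$ and $u\in U$, at least $m^4$ trials for $u$ have $q_l=q$.* Divide the trials for $u$ into $m^4$ groups of $m^2$. By (2), a group misses $q$ with probability at most $e^{-m/2}$. There are at most $m^6$ choices of $q$, $u$ and group.

(iii) *For all $l\neq l'$ we have $|y_l\cdot y_{l'}-\mu_l\cdot\mu_{l'}|\le s$.* Given the actions, $y_l\cdot y_{l'}$ is a sum of at most $m^{17}$ independent terms in $[0,1]$, and its mean is $\mu_l\cdot\mu_{l'}$. By Hoeffding–Azuma, each of the at most $m^{14}$ pairs fails with probability at most $2e^{-2m}$.

Assume these events, and set $p=q_ih$. We first show that every kept trial behaves as though it played its word from $p$. Let $B=\max_q\|\mu(q,h)\|_2^2$. By (ii), two trials begin $h$ in the same maximizing state, so $y_i\cdot y_j\ge B-s$ by (iii). A kept trial $l$ therefore has $y_i\cdot y_l\ge B-3s$, and hence $\mu_i\cdot\mu_l\ge B-4s$. It follows that

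$$d_h(q_i,q_l)=\|\mu_i\|_2^2+\|\mu_l\|_2^2-2\mu_i\cdot\mu_l\le 8s .$$

By (i) and the Cauchy–Schwarz inequality, every $u\in U$ then satisfies

$$|R(q_lh,u)-R(p,u)|\le\sqrt{m\eta}=1/m. \tag{3}$$

Next we show that many trials are kept. If $l\ne i$ and $q_l=q_j$, then $y_i\cdot y_l$ and $y_i\cdot y_j$ are both within $s$ of $\mu_i\cdot\mu_j$, so $l$ is kept. By (ii), each $u$ has $S\ge m^4-1$ kept trials.

Finally, condition on the actions and on all the $y_l$. These determine (i)–(iii), the state $p$, and which trials are kept. The payoffs making up the $z_l$ remain independent, and $z_l$ has mean $R(q_lh,u)$. The sum $S\hat R(u)$ consists of at most $Sm$ of these payoffs. So $\hat R(u)$ differs from its conditional mean by more than $1/m$ with probability at most $2\exp(-2S/m^3)\le2e^{-m}$. By (3), that mean is within $1/m$ of $R(p,u)$. A union bound over $u$ finishes the proof. □(Lemma 3.3)

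The state $p$ is unknown, and it may change from one call to the next. Neither fact interferes with value iteration. In stage $k\ge5$, put $T=k^4$ and $m=k^5$. The **planning phase** is as follows.

1. Draw $k^2$ independent $k$-scrambles, forming a set $X$. Let $W_0$ contain only the empty word.
2. For $t=1,\dots,T$, call Evaluate on $\{xaw: x\in X,\ a\in\{0,1\},\ w\in W_{t-1}\}$. For each $x\in X$, choose one word $aw$ maximizing $\hat R(xaw)$. The chosen words form $W_t$.
3. Call Evaluate on $W_T$. Return a word $w^*$ maximizing $\hat R$, and the rate $v=\hat R(w^*)/T\in[0,1]$.

Since $|W_t|\le k^2$, each call involves at most $2k^4\le m$ words, of length at most $k+T\le m$. The phase lasts at most $2(T+1)m^{24}\le4k^{124}$ rounds.

**Lemma 3.4** *Let $k>C$, and start the planning phase in any state. With probability $1-O(1/k)$, we have $v\ge\rho-1/k$, and there is a state $p^*$ such that $R(p^*,u)\ge v|u|-k^2$ for every prefix $u$ of $w^*$.*

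**Proof:** By (2), except with probability $k^2e^{-k/2}$, for all $p,q\in Q$ there is an $x\in X$ with $px=q$. Except with probability $O(T/m)=O(1/k)$, the conclusion of Lemma 3.3 holds in all $T+1$ calls. Assume both events. We show by induction on $t$ that

$$\max_{w\in W_t}R(q,w)\ge V_t(q)-4t/m\qquad\text{for every } q\in Q. \tag{4}$$

The case $t=0$ is trivial. For $t\ge1$, we have $V_t(q)=\max_a\,[R(q,a)+V_{t-1}(qa)]$, so some candidate $aw$ with $w\in W_{t-1}$ has $R(q,aw)\ge V_t(q)-4(t-1)/m$. Let $p$ be the state that Lemma 3.3 provides for the $t$th call, and take $x\in X$ with $px=q$. For every candidate, $\hat R(xaw)$ is within $2/m$ of $R(p,x)+R(q,aw)$. The word chosen for $x$ is therefore within $4/m$ of the best candidate at $q$, which proves (4).

Let $p^*$ be the state provided for the last call. By (4) and the accuracy of that call, both $R(p^*,w^*)$ and $vT$ are within $(4T+6)/m\le1$ of $V_T(p^*)$. By (1) and $n\le k$, both are within $k+1$ of $\rho T$. In particular, $v\ge\rho-1/k$. If $u$ is the prefix of $w^*$ of length $t$, then by (1) the rest of $w^*$ contributes at most $\rho(T-t)+k$ to $R(p^*,w^*)$. Hence

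$$R(p^*,u)\ \ge\ \rho t-2k-1\ \ge\ vt-3k-2\ \ge\ vt-k^2 .$$

□(Lemma 3.4)

We do not know how to reach $p^*$, but we can afford to guess, provided we give up as soon as we fall behind. The **payoff phase** is a series of *attempts*. An attempt plays a fresh $k$-scramble and then $w^*$. It is abandoned as soon as, for some $t$, the first $t$ actions of $w^*$ have earned less than $vt-2k^2$. Attempts continue until stage $k$, planning included, has lasted exactly $k^{125}$ rounds.

**Lemma 3.5** *If $k>C$, then given any earlier history, the expected total payoff in stage $k$ is at least $(\rho-O(1/k))\,k^{125}$.*

**Proof:** Condition on any planning phase for which the conclusion of Lemma 3.4 holds, and let $H\ge k^{125}-4k^{124}$ be the number of rounds left. An attempt spends fewer than $k$ rounds on its scramble, and afterwards it never falls more than $2k^2+1$ behind the rate $v$. So an attempt lasting $r$ rounds earns at least $vr-3k^2$, however it ends. If $J$ attempts are begun, the phase earns at least $vH-3k^2J$.

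To bound $J$, imagine that the last attempt is allowed to finish, and call an attempt *full* if it plays all of $w^*$. At most $H/T+1$ attempts are full. By (2), each scramble ends in $p^*$ with probability at least $1/(2k)$. In that case the attempt is abandoned only if some partial sum of its payoffs falls $k^2$ below its mean. By Kolmogorov's inequality, this has probability at most $(T/4)/k^4=1/4$. Thus each attempt, given the past, is full with probability at least $1/(3k)$, and so $E[J]\le3k(H/T+1)$.

The phase therefore earns in expectation at least

$$vH-9k^3(H/T+1)\ \ge\ (\rho-O(1/k))\,k^{125}.$$

Since payoffs are nonnegative and planning fails with probability $O(1/k)$, the lemma follows. □(Lemma 3.5)

The algorithm $L$ runs stages $k=5,6,7,\dots$ in turn. Stage $k$ takes $poly(k)$ time, so round $N$ takes $poly(N)$ time. Let $Z_k$ be the total payoff in stage $k$. For every $k$ we have

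$$E[Z_k\mid\text{past}]\ge(\rho-O(C/k))\,k^{125},$$

by Lemma 3.5 when $k>C$, and trivially otherwise. Put $D_k=\sum_{j=5}^k(Z_j-E[Z_j\mid\text{past}])$.

Stage $k$ ends at a fixed round $N_k=\Theta(k^{126})$. Suppose $N_k\le N<N_{k+1}$, so that $N-N_k=O(N/k)$. Summing over the completed stages, the total payoff in the first $N$ rounds is at least $\rho N-O(CN/k)+D_k$. Since $OPT^N_M\le\rho+n/N$ and $n\le C+1$, the average payoff is at least

$$OPT^N_M-O(C/k)+D_k/N. \tag{5}$$

As $E[D_k]=0$, part (a) holds once $N$ exceeds a constant times $(C/\epsilon)^{126}$.

For part (b), Hoeffding–Azuma with $c_j=j^{125}$ gives

$$\Pr[\,|D_k|>\epsilon N_k/2\,]\le2\exp(-\Omega(\epsilon^2k)).$$

Let $k_0$ be a sufficiently large constant times $C/\epsilon+\epsilon^{-2}\log(2/(\epsilon\delta))$, rounded up. These probabilities sum to at most $\delta$ over $k\ge k_0$, and for such $k$ the term $O(C/k)$ in (5) is at most $\epsilon/2$. So with probability at least $1-\delta$, the average payoff is at least $OPT^N_M-\epsilon$ for all $N\ge N_{k_0}$. □(Theorem 3.1)
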